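\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Alt}{\mathsf{Alt}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\GS}{\textsc{General-Samp}}
\newcommand{\MS}{\textsc{Multi-Samp}}
\newcommand{\BS}{\textsc{Best-Set}}

\title{Nearly Tight Bounds for Non-Convex and Multi-Answer Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pure exploration problem, we sample $n$ Gaussian arms in order to decide which of $M$ answer sets contains their mean vector. The change-of-measure lower bound is attainable as the error probability tends to zero. At moderate confidence there is an overhead. Chen, Gupta, Li, Qiao and Wang showed that it is roughly $\ln M$ for linear optimization, but can be $n$ with only two answers.

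We determine the worst-case overhead, up to logarithmic factors, for arbitrary partitions of $\R^n$ into open sets. If every two answer sets can be told apart by $q$ linear statistics, which may depend on the pair, then the overhead is $O(q\min\{q,\ln n\}\ln M)$. No convexity, smoothness or boundedness is assumed. In particular, combinatorial pure exploration with an arbitrary objective of a constant number of linear statistics, or with a constant number of unknown budget constraints, has the same worst-case overhead as the linear problem. We prove a nearly matching lower bound of $\Omega(q\ln M/(\ln\ln M)^2)$, so the costs of non-convexity and of many answers multiply.

We also consider problems with several correct answers. If the answer regions are polyhedra with at most $m$ facets, and at most $k$ of them share a point, then the worst-case overhead is $\Theta(k\ln(Mm))$. In both settings our algorithms come arbitrarily close to the optimal constant in front of the confidence term.
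\end{abstract}

\section{Introduction}

In pure exploration, an algorithm samples stochastic arms adaptively until it can answer a question about their means with high confidence. Chen, Gupta, Li, Qiao and Wang~\cite{CGLQW} gave the following geometric formulation.

\begin{defi}[\GS]
There are $n$ arms, and arm $i$ has reward distribution $\mathcal N(\mu_i,1)$. We are given at least two nonempty answer sets $O_1,O_2,\ldots\subseteq\R^n$. Each $O_j$ is disjoint from the closure of $\Alt(j)=\bigcup_{l\ne j}O_l$. The unknown mean profile $\mu$ lies in one of the answer sets, and the goal is to name that set.
\end{defi}

Every profile has a complexity $\Low(\mu)$, recalled below, such that error probability $\delta$ requires $\Omega(\Low(\mu)\ln\delta^{-1})$ samples. This is the cost of confirming the answer when we already know where to sample. An algorithm must also find the answer and the allocation. For ordinary values of $\delta$, this second cost can be by far the larger one. We call its ratio to $\Low(\mu)$ the \emph{overhead}.

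Two contrasting facts were established in~\cite{CGLQW}. The first concerns \BS, where we seek the member of a set family $\mathcal F$ with the largest total mean. There an overhead of $\ln|\mathcal F|$ is sometimes necessary, and it is always sufficient up to gap-dependent logarithms. The second is that for \GS{} the overhead can be $\Omega(n)$ with only two answers. This leaves open how far the good behavior of linear optimization extends. We answer this in terms of the following parameter.

\begin{defi}[Separation dimension]
A \GS{} problem with answer sets $O_1,\ldots,O_M$ is \emph{total} if the sets are open and their union is dense in $\R^n$. It has \emph{separation dimension at most $q$} if for every $j\ne l$ there is a linear map $\Pi_{jl}=\Pi_{lj}$ of rank at most $q$ with
$$\Pi_{jl}(O_j)\cap\Pi_{jl}(O_l)=\emptyset.$$
\end{defi}

Totality means that nothing is promised about $\mu$ except the absence of ties. The two projected sets may have any shape, and the maps for different pairs may be unrelated. Here are some examples.

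\begin{enumerate}
\item (\textsc{Linear Objectives}) \BS{} has $q=1$, as does every problem with open convex answer sets.
\item (\textsc{Nonlinear Objectives}) Decision $j$ has score $g_j(\Pi_j\mu)$, where $\Pi_j$ has rank at most $d$ and $g_j$ is an arbitrary function into a totally ordered set. Let $O_j$ be the interior of the region where $j$ has the unique best score, and discard the empty $O_j$. The map $(\Pi_j,\Pi_l)$ shows that $q\le2d$. For instance, each edge of a graph may have $d$ unknown attributes, each an arm, and a path or matching may be scored by any utility of its $d$ totals.
\item (\textsc{Unknown Budgets}) We want the set in $\mathcal F$ of largest total reward among those whose $d-1$ total costs meet given budgets, or a report that there is none. Rewards and costs are all unknown. This is a discontinuous case of the previous example.
\item (\textsc{Unions of Cells}) If each answer set is a union of $k$ open convex sets, then $q\le k^2$. Take one separating functional for each pair of pieces.
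\end{enumerate}

As noted in~\cite{CGLQW}, \GS{} does not cover problems with several correct answers. We study the following version of those.

\begin{defi}[\MS]
We are given regions $P_1,\ldots,P_M\subseteq\R^n$, each an intersection of between one and $m$ open halfspaces. The goal is to name any $j$ with $\mu\in P_j$, and we set $\Alt(j)=\R^n\setminus P_j$. The \emph{overlap} $k$ is the largest number of regions with a common point.
\end{defi}

An example is to find a strict pure Nash equilibrium of a $K\times K$ game with noisy payoffs. Here $n=2K^2$, $M=K^2$, $m=2K-2$ and $k=K$.

\subsection{Our Results}

\begin{defi}[$\delta$-correct algorithms]
An algorithm is \emph{$\delta$-correct} if, for every $\mu$, it outputs some $j$ with $\mu\in\Alt(j)$ with probability at most $\delta$, and it halts almost surely whenever $\mu$ has a correct answer.
\end{defi}

\subsubsection{The Instance Lower Bound and the Overhead}

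For a \emph{design} $\tau\in\R^n_{\ge0}$, write $|\tau|=\sum_i\tau_i$ and $\|v\|_\tau^2=\sum_i\tau_iv_i^2$. We say that $\tau$ \emph{certifies $j$ at $\mu$} if $\|\mu-\nu\|_\tau\ge1$ for all $\nu\in\Alt(j)$. Define
$$\Low(\mu,j)=\min\{|\tau|:\tau\text{ certifies $j$ at }\mu\},\qquad \Low(\mu)=\inf_j\Low(\mu,j),$$
where the minimum of the empty set is $\infty$. For \GS{} and $\delta<1/2$, every $\delta$-correct algorithm takes at least $2\Low(\mu)(1-2\delta)\ln\frac{1-\delta}{\delta}$ samples in expectation~\cite{GK,CGLQW}. With several correct answers, the lower bound $(2-o(1))\Low(\mu)\ln\delta^{-1}$ holds as $\delta\to0$~\cite{DK}.

\begin{defi}[Overhead]\label{def:overhead}
Let $H=\max\{\Low(\mu),1\}$. A problem is \emph{solvable with overhead $R$} if for all $\varepsilon,\delta\in(0,1)$ there is a $\delta$-correct algorithm that takes at most
$$(2+\varepsilon)H\ln\delta^{-1}+C_\varepsilon\Big(R\cdot\big(H+n\ln^2(2n)\big)+H\ln\ln(3H)\Big)$$
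samples in expectation, on every $\mu$ that has a correct answer. Here $C_\varepsilon$ is a universal polynomial in $1/\varepsilon$.
\end{defi}

The iterated logarithm is needed even for two arms~\cite{Farrell}. The term $n\ln^2(2n)$ pays for rounding and for a rough first look at each arm. It does not grow as the instance becomes harder.

\subsubsection{Positive Result I: Non-Convex Answer Sets}

Our main theorem is the following.

\begin{theo}\label{theo:main}
Every total \GS{} problem with $M$ answers and separation dimension at most $q$ is solvable with overhead
$$q\cdot\min\{q,\ln(2n)\}\cdot\ln M.$$
\end{theo}

For \textsc{Nonlinear Objectives} and \textsc{Unknown Budgets} with constant $d$, the overhead is therefore $O(\ln M)$ whenever the problem is total. This order is already necessary for linear objectives~\cite[Theorem 1.9]{CGLQW}.

\paragraph{Comparison with Previous Algorithms.}
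For these problems the general algorithm of~\cite{CGLQW} has overhead $n^3+n\ln\Delta^{-1}$, where $\Delta$ is the distance from $\mu$ to the other answer sets. The general asymptotically optimal algorithms have finite-confidence bounds whose remainder grows faster than linearly in $\Low(\mu)$~\cite{DKM,PBC}. For Track-and-Stop, the bound in~\cite{PBC} has a remainder of order at least $n^2\Low(\mu)^4$. Algorithms for nonlinear combinatorial objectives~\cite{HOLC,DKC} assume separability, or monotonicity and Lipschitz continuity, and their guarantees are in terms of per-arm gaps. Even for linear objectives, per-arm confidence bounds can lose a factor of $n$~\cite{CGLQW}.

\paragraph{The product of $q$ and $\ln M$ is necessary.}
The two lower bounds of~\cite{CGLQW} might suggest an overhead of $q+\ln M$. We show that this is not attainable.

\begin{theo}\label{theo:lb-main}
There are constants $c,C>0$ with the following property. For every power of two $t\ge2$ and every integer $q\ge C\ln t$, there is a total problem with separation dimension at most $q$, with $n=O(qt^3\ln t)$ and $\ln M=\Theta(t\ln t)$. For every $0.1$-correct algorithm for this problem and every $\Delta\in(0,1/200]$, there is a profile $\mu\in\{\pm\Delta\}^n$ with $\Delta^{-2}\le\Low(\mu)<\infty$ on which the algorithm takes at least
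$$c\cdot\Low(\mu)\cdot\frac{q\ln M}{(\ln\ln M)^2}$$
samples in expectation.
\end{theo}

Smaller values of $q$ are covered by the $\Omega(\ln M)$ bound for \BS. Thus Theorem~\ref{theo:main} is tight in the worst case up to factors polylogarithmic in $n$, even when $q$ and $\ln M$ are both polynomial in $n$.

\subsubsection{Positive Result II: Several Correct Answers}

\begin{theo}\label{theo:multi}
Every \MS{} problem is solvable with overhead $k\ln(2Mm)$.
\end{theo}

This does not follow from Theorem~\ref{theo:main}, since for $k\ge2$ every two regions may intersect. The bound is tight up to a constant factor.

\begin{theo}\label{theo:lb-multi}
There are constants $c,C>0$ such that for all integers $k\ge1$ and $d\ge C\ln(2k)$, there is a \MS{} problem with overlap at most $k$ and $\ln(2Mm)=\Theta(d)$ that has the following property. For every $0.1$-correct algorithm and every $\Delta\in(0,1/200]$, there is a profile $\mu\in\{\pm\Delta\}^n$ with $\Low(\mu)=\Theta(\Delta^{-2})$ on which the algorithm takes at least $c\cdot\Low(\mu)\cdot k\ln(2Mm)$ samples in expectation.
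\end{theo}

\subsubsection{Positive Result III: Problems with a Promise}

Totality cannot be dropped from Theorem~\ref{theo:main}. The problem with answer sets $\{0\}$ and $\{\Delta e_1,\ldots,\Delta e_n\}$ has overhead $\Omega(n)$~\cite[Theorem 1.14]{CGLQW}, although the sum of the means separates the two sets. For completeness, we give a short proof that no problem is worse. This reduces the overhead $n^3+n\ln\Delta^{-1}$ of~\cite{CGLQW} to $n$.

\begin{theo}\label{theo:general}
For every \GS{} problem and all $\varepsilon,\delta\in(0,1)$, there is a $\delta$-correct algorithm that takes at most $(2+\varepsilon)H\ln\delta^{-1}+C_\varepsilon H(n+\ln\ln(3H))$ samples in expectation.
\end{theo}

\begin{rem}
All our results concern sample complexity. The algorithms enumerate the answers, and we make no claim about running time.
\end{rem}

\subsection{Our Techniques}

Our algorithms guess a budget $B\approx\Low(\mu)$ by doubling. They find a short list of candidate answers, learn a certificate for one of them, and test it on fresh samples. This outline is the explore--verify scheme of~\cite{Karnin,CGLQW}. The difficulty is that we cannot afford to estimate $\mu$, and a non-convex answer set may have many unrelated cheap certificates.

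\subsubsection{Overview of the Algorithm for Non-Convex Answer Sets}

Each answer computes one \emph{fair design}, by optimizing an average of log-determinants over its rivals. For every design of cost $B$, the fair design is more accurate on most pairwise comparisons. In particular it competes with the true certificate, which we do not know.

We then run a tournament. A random answer is chosen as the pivot, we sample its fair design, and we penalize the answers that conflict with the data. The pivot's design may be useless for refuting a particular answer $j$. However, a reflection argument shows that for every pair $\{j,l\}$ and every $\mu$, either the design of $l$ refutes $j$ or the design of $j$ refutes $l$. So one design penalizes a constant fraction of the candidates in expectation, and $O(\ln M)$ rounds suffice.

\subsubsection{Overview of the Algorithm for Several Correct Answers}

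Suppose that many regions contain cheaply certified profiles, and that no arm tells these profiles apart. We add up the deviations of $2k$ random ones from their average. The resulting point lies in more than $k$ regions with positive probability, which is impossible. Hence some arm is always informative. Convexity and the minimax theorem turn this into a sampling rule.

\subsubsection{Overview of the Lower Bounds}

We encode each bit of a Boolean query problem by a random codeword spread over $q$ arms. Checking a known codeword costs $O(\Delta^{-2})$ samples, while learning the bit costs $\Omega(q\Delta^{-2})$. Two disjoint subcubes differ in a fixed bit, so any partition into subcubes gives separation dimension at most $q$. We use a partition in which finding the right subcube is almost $\ln M$ times harder than checking it.

\subsection{Other Related Work}

Asymptotic optimality goes back to Chernoff~\cite{Chernoff}. It was developed for bandits in~\cite{GK,KK}, and for several correct answers in~\cite{DK}. These works and~\cite{DKM,PBC} allow non-Gaussian arms, which we do not. For linear objectives, \cite{FJJR} extends the bound of~\cite{CGLQW} to linear bandits, and~\cite{KJKJ} replaces the union bound by a Gaussian width, which can be much smaller. Kaufmann and Koolen~\cite{KK} define the rank of a problem in order to sharpen stopping thresholds. It counts the arms involved in each piece of $\Alt(j)$, and differs from separation dimension. For \BS{} their rank can be $n$, while $q=1$.

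Several of our tools have known sources. Fair designs are compound $D$-optimal designs~\cite{KW,Lauter}. The tournament is inspired by Yannakakis' protocol for clique versus independent set~\cite{Yannakakis}. We use boosting~\cite{FS} and capped exponential weights~\cite{WK}. The saddle point in Section~\ref{sec:multi} is related to convex hypothesis testing~\cite{GJN}, the information ratio~\cite{RVR} and the decision-estimation coefficient~\cite{FKQR}. The lower bounds use codes of large dual distance as in~\cite{BHR}, and a simple form of the pointer and cheat-sheet constructions of~\cite{GPW,ABK}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $B\ge1$ is a budget, and $\gamma>0$ is smaller than a suitable absolute constant. The notation $O_\gamma$ hides a polynomial in $1/\gamma$. We write $\kappa=\min\{q,\ln(2n)\}$, $\langle u,v\rangle_\tau=\sum_i\tau_iu_iv_i$ and $\dist_\tau(\theta,W)=\inf_{\nu\in W}\|\theta-\nu\|_\tau$. Sums of sets are Minkowski sums. Linear maps are taken to be surjective.

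For $\rho\in[1,\infty)^n$, let $D=\operatorname{diag}(\rho)$. The procedure $\Sample(\rho)$ returns $X=\mu+\xi$ with $\xi\sim\mathcal N(0,D^{-1})$. It averages $\lceil\rho_i\rceil$ fresh samples of arm $i$ and adds independent noise to make the variance exact. It takes at most $|\rho|+n$ samples.

We use the standard tail bound for a standard Gaussian vector $g$ of dimension at most $q$:
\begin{equation}\label{eq:tail}
\Pr\big[\|g\|_2\ge\sqrt q+x\big]\le e^{-x^2/2}\qquad(x\ge0).
\end{equation}

\paragraph{The visible part of the noise.}
Let $\Pi$ have rank $r$ and columns $\pi_1,\ldots,\pi_n$. Define
$$\Sigma=\Pi D^{-1}\Pi^\top,\qquad g=\Sigma^{-1/2}\Pi\xi,\qquad \xi^\Pi=D^{-1}\Pi^\top\Sigma^{-1/2}g,\qquad s_i=\rho_i^{-2}\,\pi_i^\top\Sigma^{-1}\pi_i.$$
Then $g$ is standard Gaussian in $\R^r$. The coordinate $\xi^\Pi_i$ is the inner product of $g$ with a vector of length $\sqrt{s_i}$. Direct calculation gives
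\begin{equation}\label{eq:lift}
\Pi\xi^\Pi=\Pi\xi,\qquad \|\xi^\Pi\|_\rho=\|g\|_2,\qquad \sum_i\rho_is_i=r,\qquad \frac{\partial}{\partial\rho_i}\ln\det\Sigma=-s_i.
\end{equation}

\paragraph{Rivals.}
We say that answer $j$ has \emph{$m$ rivals of dimension $q$} if there are nonempty sets $W_1,\ldots,W_m$ and maps $\Pi_1,\ldots,\Pi_m$ of rank at most $q$ such that
$$W_l=W_l+\ker\Pi_l\qquad\text{and}\qquad\Alt(j)\subseteq\bigcup_lW_l\subseteq\cl\Alt(j).$$
In this case $\tau$ certifies $j$ at $\mu$ exactly when $\dist_\tau(\mu,W_l)\ge1$ for every $l$. Moreover, $\dist_\tau(\theta,W_l)$ depends on $\theta$ only through $\Pi_l\theta$.

\section{From Candidate Answers to $\delta$-Correct Algorithms}\label{sec:verify}

\subsection{Fair Designs}

\begin{Lemma}[Fair design]\label{lem:fair}
Let $\Pi_1,\ldots,\Pi_m$ have rank at most $q$, let $p_l\ge0$ satisfy $\sum_lp_l\le1$, and let $\eta\in(0,1/2)$. There are a design $\rho\in[1,\infty)^n$ with $|\rho|\le n+O_\eta(q\kappa B)$ and compact boxes $N_1,\ldots,N_m\subseteq\R^n$ centered at the origin such that:
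\begin{enumerate}
\item[(a)] For each $l$, the noise of $\Sample(\rho)$ satisfies $\xi^{\Pi_l}\in N_l$ with probability at least $1-\eta$.
\item[(b)] For every design $\tau$ with $|\tau|\le B$, the indices $l$ with $\max_{v\in N_l}\|v\|_\tau>\eta$ have total weight at most $\eta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $b=\min\{\sqrt{2\ln(2n/\eta)},\ \sqrt q+\sqrt{2\ln(1/\eta)}\}$ and $A=b^2B/\eta^3$. Choose $\rho\in[1,\infty)^n$ to minimize
$$\sum_lp_l\ln\det(\Pi_lD^{-1}\Pi_l^\top)+|\rho|/A.$$
A minimizer exists, because the first term is at least a constant minus $q\ln|\rho|$. Let $s_{l,i}$ be the value of $s_i$ for the map $\Pi_l$. By~\eqref{eq:lift}, first-order optimality gives
\begin{equation}\label{eq:kkt}
\sum_lp_ls_{l,i}\le1/A\quad\text{for every $i$, with equality if $\rho_i>1$.}
\end{equation}
Therefore $|\rho|\le n+A\sum_lp_l\sum_i\rho_is_{l,i}\le n+qA$.

Set $N_l=\{v:|v_i|\le b\sqrt{s_{l,i}}\text{ for all }i\}$. If $b$ equals the first term of the minimum, (a) follows from a union bound over the coordinates. Otherwise it follows from $|\xi_i^{\Pi_l}|\le\sqrt{s_{l,i}}\,\|g\|_2$ and~\eqref{eq:tail}. For (b), inequality~\eqref{eq:kkt} gives
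$$\sum_lp_l\max_{v\in N_l}\|v\|_\tau^2=b^2\sum_i\tau_i\sum_lp_ls_{l,i}\le b^2B/A=\eta^3,$$
and we apply Markov's inequality.
\end{proof}

\subsection{Learning a Certificate}

Suppose that answer $j$ has $m$ rivals of dimension $q$. Fix $\beta\in(0,\gamma]$.

\paragraph{Procedure $\mathsf{Cover}(j,B,\beta)$.}
Set $\eta=\gamma^3$ and $T=\lceil(2/\gamma)\ln(m/\beta)\rceil$, and start with counters $u_1=\cdots=u_m=0$. For $t=1,\ldots,T$:
\begin{enumerate}
\item Let $p$ be the distribution with $p_l\propto2^{u_l}$. Obtain $\rho$ and $(N_l)$ from Lemma~\ref{lem:fair}, and let $X=\Sample(\rho)$.
\item Say that $\tau$ \emph{covers} $l$ if $\dist_\tau(\theta,W_l)\ge1$ for all $\theta\in X+N_l$. Choose a design $\tau_t$ minimizing
$$f_t(\tau)=|\tau|+\frac B\gamma\sum_{l\text{ not covered by }\tau}p_l.$$
The minimum exists because covering is a closed condition on $\tau$.
\item Increase $u_l$ by one for each $l$ not covered by $\tau_t$.
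\end{enumerate}
If $u_l\le4\gamma T$ for all $l$, return $\tau=\frac1{(1-5\gamma)T}\sum_t\tau_t$. Otherwise return nothing.

\begin{Lemma}\label{lem:cover}
$\mathsf{Cover}$ takes $O_\gamma((q\kappa B+n)\ln(m/\beta))$ samples, and the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\beta$, the returned design, if any, certifies $j$ at $\mu$.
\item[(b)] If $\Low(\mu,j)\le B$, then with probability at least $1-\gamma$ it returns a design of cost at most $\Low(\mu,j)+O(\gamma B)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The sample bound follows from Lemma~\ref{lem:fair}. Call a round \emph{accurate for $l$} if $\xi^{\Pi_l}\in N_l$.

(a) Given the past, a round is inaccurate for $l$ with probability at most $\gamma^3$. So more than $\gamma T$ rounds are inaccurate for $l$ with probability at most
$$(1+\gamma^3)^T2^{-\gamma T}\le e^{-\gamma T/2}\le\beta/m.$$
Suppose that this happens for no $l$. In an accurate round, the point $X-\xi^{\Pi_l}$ lies in $X+N_l$ and has the same image under $\Pi_l$ as $\mu$. If $\tau_t$ also covers $l$, then $\dist_{\tau_t}(\mu,W_l)\ge1$. When a design is returned, there are at least $(1-5\gamma)T$ such rounds for each $l$. Summing over them gives $\|\mu-\nu\|_\tau^2\ge1$ for every $\nu\in W_l$.

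(b) Let $\tau^*$ be a cheapest certificate of $j$ at $\mu$. Suppose that round $t$ is accurate for $l$ and that $\max_{v\in N_l}\|v\|_{\tau^*}\le\eta$. Every point of $X+N_l$ then has the same image as a point of $\mu+2N_l$, so $\tau^*/(1-2\eta)^2$ covers $l$.

Let $e_t$ be the total weight of the remaining rivals. Lemma~\ref{lem:fair} gives $\Ex e_t\le2\gamma^3$. Thus $\frac1T\sum_te_t\le2\gamma^2$ with probability at least $1-\gamma$. On this event,
$$\frac1T\sum_tf_t(\tau_t)\le\frac{\Low(\mu,j)}{(1-2\eta)^2}+2\gamma B\le\Low(\mu,j)+3\gamma B\le2B.$$
This bounds the cost of $\tau$ as claimed. It also shows that the uncovered weights of the $T$ rounds sum to at most $2\gamma T$. In each round, $\sum_l2^{u_l}$ is multiplied by one plus the uncovered weight. Hence at the end $2^{u_l}\le me^{2\gamma T}\le e^{2.5\gamma T}$ for every $l$. So $u_l\le4\gamma T$, and a design is returned.
\end{proof}

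\subsection{Proposers}

\begin{defi}
A \emph{$\gamma$-proposer} takes a budget $B$ and returns either nothing or a pair $(j,\tau)$ with $|\tau|\le B$. For every $\mu$, with probability at least $1-\gamma$ it \emph{succeeds}, which means that:
\begin{enumerate}
\item if it returns $(j,\tau)$, then $\tau$ certifies $j$ at $\mu$ and $|\tau|\le\Low(\mu)+\gamma B$;
\item if $B\ge2\Low(\mu)$, then it returns a pair.
\end{enumerate}
\end{defi}

When there are finitely many answers, we fix a minimizer $j^*$ of $\Low(\mu,\cdot)$.

\begin{Lemma}\label{lem:list}
Suppose that every answer has at most $m$ rivals of dimension $q$. Suppose that some procedure outputs a list of at most $\ell$ answers, which contains $j^*$ with probability $1-O(\gamma)$ whenever $\Low(\mu)\le B$. Then $O_\gamma(\ell(q\kappa B+n)\ln(2\ell m))$ further samples give an $O(\gamma)$-proposer.
\end{Lemma}

\begin{proof}
Run $\mathsf{Cover}(j,B,\gamma/\ell)$ for each listed $j$. Return the cheapest resulting pair if its cost is at most $B$. With probability at least $1-\gamma$, all the designs obtained are certificates. If $\Low(\mu)>B$, nothing is then returned. If $\Low(\mu)\le B$, then with probability $1-O(\gamma)$ the run for $j^*$ yields cost at most $\Low(\mu)+O(\gamma B)$. This is at most $B$ when $B\ge2\Low(\mu)$.
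\end{proof}

\begin{Lemma}[Doubling and testing]\label{lem:wrap}
Suppose that every answer has at most $m$ rivals of dimension $q$. Suppose that for every small $\gamma$ there is a $\gamma$-proposer taking $O_\gamma(RB+G)$ samples, where $q+\ln m=O(R)$ and $n=O(G)$. Then for all $\varepsilon,\delta\in(0,1)$ there is a $\delta$-correct algorithm that takes
$$(2+\varepsilon)H\ln\delta^{-1}+O_\varepsilon\big(RH+G\ln(2H)+H\ln\ln(3H)\big)$$
samples in expectation. If $G=O(Rn\ln(2n))$, the problem is solvable with overhead $R$.
\end{Lemma}

The proof is given in Appendix~\ref{app:wrap}.

\section{Nearly Optimal Algorithm for Non-Convex Answer Sets}\label{sec:main}

In this section we prove Theorem~\ref{theo:main}. We begin with the two consequences of totality that we need.

Let $O_j^+=\R^n\setminus\cl\Alt(j)$. This set is open, and $O_j\subseteq O_j^+\subseteq\cl O_j$ by totality. The enlarged sets are separated by the same maps. Indeed, suppose that $O_j^+\cap(O_l^++z)$ is nonempty for some $z\in\ker\Pi_{jl}$. Both $O_j$ and $O_l+z$ are open and dense in this open set, so they intersect, a contradiction.

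We may therefore replace each $O_j$ by $O_j^+$, which changes neither $\cl\Alt(j)$ nor $\Low$. After this replacement,
\begin{equation}\label{eq:inside}
\text{if $\tau$ certifies $j$ at $\mu$ and $\|v\|_\tau<1$, then $\mu+v\in O_j$.}
\end{equation}
Next, the set $O_l+\ker\Pi_{jl}$ is open and disjoint from $O_j$, so it lies in $\cl\Alt(j)$. Hence each answer has $M-1$ rivals of dimension $q$.

\subsection{Algorithm}

\paragraph{Procedure $\mathsf{Tournament}(B)$.}
Set $\eta=1/100$ and $w_1=\cdots=w_M=1$. Repeat the following $T=\lceil100\ln(M/\gamma)\rceil$ times.
\begin{enumerate}
\item Let $Z=\sum_{j<l}w_jw_l$ and $p_j=\frac1{2Z}w_j\sum_{l\ne j}w_l$. Note that $\sum_jp_j=1$ and $p_j\le1/2$.
\item For each $j$, apply Lemma~\ref{lem:fair} to the maps $(\Pi_{jl})_{l\ne j}$ with weights $(p_l)_{l\ne j}$. This gives a design $\rho_j$ and boxes $(N_{jl})_{l\ne j}$. Define
$$K_{jl}=\{\theta\in\R^n:\theta+2N_{jl}\subseteq O_j\}.$$
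\item Draw a pivot $l\sim p$, and let $X=\Sample(\rho_l)$.
\item For each $j\ne l$, halve $w_j$ if $\Pi_{jl}X\notin\Pi_{jl}(K_{jl}+N_{lj})$.
\end{enumerate}
Return an answer of largest weight.

\medskip
Observe the order of the indices in Step 4. The set $K_{jl}$ is defined by the design of $j$, which is not sampled. The box $N_{lj}$ describes the noise of the design of $l$, which is.

\subsection{Correctness}

Fix a round. We say that $j$ is \emph{exposed to $l$} if $\Pi_{jl}\mu\notin\Pi_{jl}(K_{jl}+2N_{lj})$.

\begin{Lemma}[Reflection]\label{lem:reflect}
For every $\mu\in\R^n$ and every $j\ne l$, either $j$ is exposed to $l$ or $l$ is exposed to $j$.
\end{Lemma}

\begin{proof}
Write $\Pi=\Pi_{jl}$. If neither holds, there are $\theta\in K_{jl}$, $v'\in2N_{lj}$, $\theta'\in K_{lj}$ and $v\in2N_{jl}$ with
$$\Pi(\theta+v')=\Pi\mu=\Pi(\theta'+v).$$
Then $\Pi(\theta-v)=\Pi(\theta'-v')$. The boxes are symmetric, so $\theta-v\in O_j$ and $\theta'-v'\in O_l$. This contradicts $\Pi(O_j)\cap\Pi(O_l)=\emptyset$.
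\end{proof}

\begin{Lemma}\label{lem:tournament}
If $\Low(\mu)\le B$, then $\mathsf{Tournament}(B)$ returns $j^*$ with probability at least $1-2\gamma$.
\end{Lemma}

\begin{proof}
We analyze one round, conditioning on the past.

\emph{The correct answer is rarely penalized.} Apply Lemma~\ref{lem:fair}(b) to a cheapest certificate of $j^*$. By~\eqref{eq:inside}, we have $\mu\in K_{j^*l}$ for all $l\ne j^*$ outside a set of weight at most $\eta$. For such a pivot $l$, Lemma~\ref{lem:fair}(a) shows that $\Pi_{j^*l}X\in\Pi_{j^*l}(\mu+N_{lj^*})$ with probability at least $1-\eta$. So $w_{j^*}$ is halved with probability at most $2\eta$. In expectation, $w_{j^*}^{-2}$ grows by a factor of at most $1+6\eta=1.06$.

\emph{Many answers are penalized.} Let $S$ be the set of halved answers. Suppose that $j$ is exposed to the pivot $l$ and that $\xi^{\Pi_{jl}}\in N_{lj}$. Then $j\in S$, since otherwise $\Pi_{jl}\mu=\Pi_{jl}(X-\xi^{\Pi_{jl}})$ would lie in $\Pi_{jl}(K_{jl}+2N_{lj})$. By Lemma~\ref{lem:reflect},
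$$\Ex\sum_{j\in S}p_j\ge(1-\eta)\sum_{j<l}p_jp_l=\frac{1-\eta}2\Big(1-\sum_jp_j^2\Big)\ge\frac{1-\eta}4.$$
The new value of $Z$ is at most
$$\sum_{j<l}w_jw_l\Big(1-\frac{\mathbf 1_{j\in S}+\mathbf 1_{l\in S}}4\Big)=Z\Big(1-\frac12\sum_{j\in S}p_j\Big).$$
Its expectation is therefore at most $0.88Z$.

After $T$ rounds, Markov's inequality gives
$$\Pr[Z\ge0.9^T]\le M^2(0.88/0.9)^T\le\gamma,\qquad\Pr[w_{j^*}^2\le0.9^T]\le(1.06\cdot0.9)^T\le\gamma.$$
Outside these two events, $w_{j^*}^2>Z\ge w_{j^*}w_l$ for every $l\ne j^*$. So $j^*$ has the unique largest weight.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Each round of $\mathsf{Tournament}$ samples one fair design, so the procedure takes $O_\gamma((q\kappa B+n)\ln M)$ samples. Lemmas~\ref{lem:tournament} and~\ref{lem:list}, with $\ell=1$ and $m=M-1$, give an $O(\gamma)$-proposer with the same bound. Rescale $\gamma$ and apply Lemma~\ref{lem:wrap} with $R=q\kappa\ln M$ and $G=n\ln M$.
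\end{proof}

\section{Optimal Algorithm for Several Correct Answers}\label{sec:multi}

We now prove Theorem~\ref{theo:multi}. Each answer has at most $m$ rivals of dimension one, namely the closed halfspaces whose union is $\Alt(j)$. The next lemma takes the place of Lemma~\ref{lem:reflect}.

\begin{Lemma}[Superposition]\label{lem:super}
Let $p$ be a distribution on a set $J$ of answers, with $p_j\le1/(8k)$ for all $j$. For $j\in J$, let $\theta_j$ satisfy $\Low(\theta_j,j)\le B$. Put $\bar\theta=\sum_jp_j\theta_j$ and $u_j=\theta_j-\bar\theta$. Then some distribution $\lambda$ on the arms satisfies
$$\sum_jp_j\|u_j\|_\lambda^2\ge\frac1{8kB}.$$
\end{Lemma}

\begin{proof}
Let $\tau_j$ certify $j$ at $\theta_j$, with $|\tau_j|\le B$. Set $\bar\tau=\sum_jp_j\tau_j$ and $\Phi=\sum_jp_j\|u_j\|_{\bar\tau}^2$. Draw $j_1,\ldots,j_{2k}$ independently from $p$, and let
$$\nu=\bar\theta+u_{j_1}+\cdots+u_{j_{2k}}.$$
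Call a position $r$ \emph{good} if $j_r$ occurs only once and $\|\nu-\theta_{j_r}\|_{\tau_{j_r}}<1$. Good positions name distinct regions containing $\nu$, so there are at most $k$ of them. By symmetry, position $1$ is good with probability at most $1/2$.

The index $j_1$ is repeated with probability at most $1/4$. The vector $\nu-\theta_{j_1}$ is a sum of $2k-1$ independent centered vectors that are independent of $j_1$. Thus $\Ex\|\nu-\theta_{j_1}\|^2_{\tau_{j_1}}=(2k-1)\Phi$. By Markov's inequality, $1/2\le1/4+2k\Phi$. Now take $\lambda=\bar\tau/|\bar\tau|$.
\end{proof}

\subsection{Algorithm}

We first call $\Sample$ with all entries equal to $8\ln(2n/\gamma)$. Let $Q$ be the closed cube of side one centered at the result. It contains $\mu$ with probability at least $1-\gamma$. Define
$$K_j=\{\theta\in Q:\Low(\theta,j)\le B\},\qquad J=\{j:K_j\ne\emptyset\}.$$

Each $K_j$ is compact, as the projection of a compact set of pairs $(\theta,\tau)$. It is also convex. To see this, let $h(\theta)=\langle a,\theta\rangle-c>0$ be an inequality defining $P_j$, and let $\omega(\tau)=\inf\{\|v\|_\tau^2:\langle a,v\rangle=1\}$. The condition $\dist_\tau(\theta,\{h\le0\})\ge1$ says that $h(\theta)>0$ and $\omega(\tau)\ge h(\theta)^{-2}$. Since $\omega$ is concave, this is a convex condition on $(\theta,\tau)$.

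If $|J|\le8k$, we output the list $J$. Otherwise let $\mathcal P$ be the set of distributions on $J$ with all entries at most $1/(8k)$. For $S\in\R^J$ define
$$\Psi(S)=\max_{p\in\mathcal P}\sum_jp_j(S_j-\ln p_j).$$
The maximizer has full support, because $\mathcal P$ contains the uniform distribution and $-x\ln x$ has infinite slope at zero.

\paragraph{Procedure $\mathsf{Shortlist}(B)$.}
Start with scores $S=0$. Repeat the following $T=\lceil256kB\ln(M/\gamma^2)\rceil$ times.
\begin{enumerate}
\item Let $p$ attain $\Psi(S)$. For a distribution $\lambda$ on the arms and $\theta=(\theta_j)\in\prod_{j\in J}K_j$, let
$$F(\lambda,\theta)=\sum_jp_j\|u_j\|_\lambda^2,$$
with $\bar\theta$ and $u_j$ as in Lemma~\ref{lem:super}.
\item Choose $\lambda$ maximizing $\min_\theta F(\lambda,\theta)$, and then $\theta$ minimizing $F(\lambda,\cdot)$.
\item Draw an arm $i\sim\lambda$ and take one sample $Y$ from it. Add to each $S_j$ the amount
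$$x_j=\frac{u_{j,i}}8\Big(Y-\frac{\theta_{j,i}+\bar\theta_i}2\Big).$$
\end{enumerate}
Output $8k$ answers with the largest scores.

\subsection{Correctness}

\begin{Lemma}\label{lem:shortlist}
If $\Low(\mu)\le B$, the list contains $j^*$ with probability at least $1-3\gamma$.
\end{Lemma}

\begin{proof}
Condition on a cube $Q$ containing $\mu$, so that $\mu\in K_{j^*}$. We may assume $|J|>8k$. Consider one round, conditioning on the past.

The function $F$ is linear in $\lambda$ and convex in $\theta$. By Lemma~\ref{lem:super} and the minimax theorem, the chosen pair satisfies $F(\lambda,\theta)\ge1/(8kB)$. Since $\sum_jp_ju_j=0$, the gradient of $F$ in $\theta_j$ is $2p_j\operatorname{diag}(\lambda)u_j$. First-order optimality on $K_{j^*}$ gives
\begin{equation}\label{eq:foc}
\langle u_{j^*},\mu-\theta_{j^*}\rangle_\lambda\ge0.
\end{equation}

Let $b_j=\mu-(\theta_j+\bar\theta)/2$. All entries of $u_j$ and $b_j$ lie in $[-1,1]$. Given the arm $i$, the expectation of $e^{\pm x_j}$ is $\exp(\pm u_{j,i}b_{j,i}/8+u_{j,i}^2/128)$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and averaging over $i$, we get
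\begin{equation}\label{eq:mgf}
\Ex e^{\pm x_j}\le1\pm\tfrac18\langle u_j,b_j\rangle_\lambda+\tfrac1{32}\|u_j\|_\lambda^2.
\end{equation}

\emph{The score of $j^*$ stays high.} We have $b_{j^*}=\mu-\theta_{j^*}+u_{j^*}/2$. So~\eqref{eq:foc} and~\eqref{eq:mgf} give $\Ex e^{-x_{j^*}}\le1$. At the end, $S_{j^*}>\ln\gamma$ with probability at least $1-\gamma$.

\emph{Few scores stay high.} We also have $b_j=\mu-\bar\theta-u_j/2$, and hence $\sum_jp_j\langle u_j,b_j\rangle_\lambda=-F(\lambda,\theta)/2$. By~\eqref{eq:mgf},
$$\Ex\sum_jp_je^{x_j}\le1-\frac{F(\lambda,\theta)}{32}\le1-\frac1{256kB}.$$
First-order optimality of $p$ shows that $\sum_jp'_j(S_j-\ln p'_j)\le\Psi(S)-\mathrm{KL}(p'\|p)$ for every $p'\in\mathcal P$. Therefore
$$\Psi(S+x)\le\Psi(S)+\max_{p'\in\mathcal P}\big(\langle p',x\rangle-\mathrm{KL}(p'\|p)\big)\le\Psi(S)+\ln\sum_jp_je^{x_j}.$$
Since $\Psi(0)\le\ln M$, the final scores satisfy $\Ex e^{\Psi(S)}\le Me^{-T/(256kB)}\le\gamma^2$. Thus $\Psi(S)\le\ln\gamma$ with probability at least $1-\gamma$.

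The uniform distribution on the output list belongs to $\mathcal P$. So the smallest listed score is at most $\Psi(S)$. On the two events above it is less than $S_{j^*}$, and $j^*$ is listed.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{theo:multi}]
Producing the list takes $O_\gamma(kB\ln(2M)+n\ln(2n))$ samples. Apply Lemma~\ref{lem:list} with $\ell=8k$ and $q=1$, and note that $k\le M$. We obtain an $O(\gamma)$-proposer taking $O_\gamma(R(B+n\ln(2n)))$ samples, where $R=k\ln(2Mm)$. Lemma~\ref{lem:wrap} finishes the proof.
\end{proof}

\section{Optimal Algorithm for Problems with a Promise}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
Each answer $j$ has the single rival $\Alt(j)$, of dimension $n$. By Lemma~\ref{lem:wrap} with $R=G=n$, it suffices to give an $O(\gamma)$-proposer taking $O_\gamma(nB)$ samples.

\emph{Algorithm.} Sample each arm $n_0=\lceil B/\gamma^3\rceil$ times, and then perform $T=nn_0$ steps. At step $t$, let $\hat\mu_t$ be the vector of empirical means. Choose $(j_t,\tau_t)$ such that $\tau_t$ certifies $j_t$ at $\hat\mu_t$ and $|\tau_t|\le\min\{B,\Low(\hat\mu_t)+\gamma B\}$. If there is no such pair, set $\tau_t=0$. Sample at most one arm, choosing arm $i$ with probability $\tau_{t,i}/B$. At the end, pick a uniformly random step $t$. Return $(j_t,\tau_t/(1-\gamma)^2)$ if this pair exists and costs at most $B$.

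\emph{Correctness.} Let $e_{i,r}\sim\mathcal N(0,1/r)$ be the error of the average of the first $r$ rewards of arm $i$. Given the past, $\|\hat\mu_t-\mu\|_{\tau_t}^2/B$ is the expected squared error of the arm chosen at step $t$, just before it is sampled. Each pair $(i,r)$ arises in this way at most once. Using $e^2\le1/n_0+n_0e^4/4$, we obtain
$$\frac1B\,\Ex\sum_{t=1}^T\|\hat\mu_t-\mu\|_{\tau_t}^2\le\frac T{n_0}+n\sum_{r\ge n_0}\frac{3n_0}{4r^2}\le\frac52n.$$
At the random step, $\Ex\|\hat\mu_t-\mu\|^2_{\tau_t}\le\frac52\gamma^3$. So $\|\hat\mu_t-\mu\|_{\tau_t}\le\gamma$ with probability $1-O(\gamma)$. In that case any returned design certifies $j_t$ at $\mu$. In particular, nothing is returned if $\Low(\mu)>B$.

If $\Low(\mu)\le B$, fix a certificate $\tau^*$ at $\mu$ of cost at most $\Low(\mu)+\gamma B$. Doob's inequality for the reverse martingale $(e_{i,r})_r$ gives $\Ex\sup_{r\ge n_0}e_{i,r}^2\le4/n_0$. Hence $\|\hat\mu_t-\mu\|_{\tau^*}\le\gamma$ with probability $1-O(\gamma)$, and then $\Low(\hat\mu_t)\le|\tau^*|/(1-\gamma)^2$. The returned cost is therefore at most $\Low(\mu)+O(\gamma B)$, and a pair is returned when $B\ge2\Low(\mu)$.
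\end{proof}

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:wrap} proves Lemma~\ref{lem:wrap}. Appendix~\ref{app:lb} proves the two lower bounds, Theorems~\ref{theo:lb-main} and~\ref{theo:lb-multi}.

\section{Missing Proof in Section~\ref{sec:verify}}\label{app:wrap}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
\emph{Algorithm.} For $r=1,2,\ldots$, let
$$a=\sqrt q+\sqrt{2\ln(m/\gamma)},\qquad a_r=\sqrt q+\sqrt{2\ln(2r^2/\delta)}.$$
In stage $r$, run the proposer with $B_r=2^r$ on fresh samples. If it returns $(j,\tau)$, set $\rho_i=(a+a_r)^2\tau_i+1$ and $X=\Sample(\rho)$. Output $j$ if $\dist_\rho(X,W_l)\ge a_r$ for every rival $W_l$ of $j$. In all other cases, go to the next stage.

\emph{Correctness.} Since $\Pi_lX=\Pi_l(\mu+\xi^{\Pi_l})$, we have
\begin{equation}\label{eq:test}
|\dist_\rho(X,W_l)-\dist_\rho(\mu,W_l)|\le\|\xi^{\Pi_l}\|_\rho.
\end{equation}
If $\mu\in\Alt(j)$, then $\mu\in W_l$ for some $l$. By~\eqref{eq:tail}, \eqref{eq:lift} and~\eqref{eq:test}, the test accepts with probability at most $\delta/(2r^2)$. These probabilities sum to less than $\delta$.

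If $\tau$ certifies $j$ at $\mu$, then $\dist_\rho(\mu,W_l)\ge a+a_r$ for all $l$. By a union bound, the test accepts with probability at least $1-\gamma$.

\emph{Sample complexity.} Call a stage \emph{good} if the proposer succeeds and its proposal, if any, is accepted. Given the past, a stage is good with probability at least $1-2\gamma$. Let $r_0=\lceil\log_2(2H)\rceil$. A good stage $r\ge r_0$ ends the algorithm. So stage $r$ is reached with probability $z_r\le(2\gamma)^{\max\{r-r_0,0\}}$, and the algorithm halts almost surely. For $\gamma\le1/8$,
$$\sum_rz_r=O(\ln(2H)),\qquad\sum_rz_rB_r=O(H),\qquad\sum_rz_rB_r\ln(2r)=O(H+H\ln\ln(3H)).$$
The proposers, and the additive $2n$ samples of each test, thus cost $O_\gamma(RH+G\ln(2H))$ in expectation.

It remains to bound the sum of $(a+a_r)^2|\tau|$ over all proposals. We have
$$(a+a_r)^2\le2(1+\gamma)\ln\delta^{-1}+O_\gamma(q+\ln m+\ln(2r)).$$
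Using $|\tau|\le B_r$, the second term contributes $O_\gamma(RH+H\ln\ln(3H))$. For the first term, note that at most one proposal is made in a good stage, and it costs at most $H+\gamma B_r$. Every other proposal costs at most $B_r$. The expected sum of $|\tau|$ is therefore at most
$$H+3\gamma\sum_rz_rB_r=(1+O(\gamma))H.$$
Taking $\gamma$ to be a small multiple of $\varepsilon$ gives the stated bound.

For the last claim, apply $y\ln(2H)\le H+y\ln(2y)$ with $y=n\ln(2n)$.
\end{proof}

\section{Worst-Case Lower Bounds}\label{app:lb}

\subsection{Encoding a Bit}

\begin{Lemma}\label{lem:code}
For all large $d$ there are disjoint sets $\code_0,\code_1\subseteq\{\pm1\}^d$, each of size $2^{\lfloor d/2\rfloor}$, such that:
\begin{enumerate}
\item[(a)] distinct words of $\code_0\cup\code_1$ have inner product at most $0.9d$;
\item[(b)] a uniformly random word of either set is uniform on any set of at most $d/20$ coordinates.
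\end{enumerate}
\end{Lemma}

\begin{proof}
Let $r=\lfloor d/2\rfloor$, and choose $r+1$ independent uniform vectors in $\mathbb F_2^d$. At most $2^{0.29d}$ vectors have weight at most $d/20$; call them \emph{light}. Some nontrivial combination of our vectors is light with probability at most $2^{r+1+0.29d-d}$. Some nonzero light vector is orthogonal to the first $r$ vectors with probability at most $2^{0.29d-r}$. For large $d$, there is an outcome avoiding both events. Let $\code_0$ be the span of the first $r$ vectors, and $\code_1$ its translate by the last one, both written in $\pm1$ notation. Avoiding the first event gives the sizes, disjointness and (a). Avoiding the second gives (b).
\end{proof}

Fix $\Delta\in(0,1/200]$. To \emph{encode} $y\in\{0,1\}^L$, we use $L$ blocks of $d$ arms. Block $e$ has mean vector $\mu_e=\Delta x_e$, where the words $x_e\in\code_{y_e}$ are uniform and independent.

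\begin{Lemma}[Simulation]\label{lem:sim}
Let $d\ge C\ln(2L)$ for a large constant $C$. For every algorithm taking at most $T$ samples, there is a randomized decision tree making $O(T\Delta^2/d)$ queries with the following property. For every $y$, its output on $y$ is within total variation distance $0.1$ of the algorithm's output on a random encoding of $y$.
\end{Lemma}

\begin{proof}
Let $n_0=\lfloor(100\Delta)^{-2}\rfloor$. By Pinsker's inequality, the laws of $n_0$ rewards with mean $\Delta$ and with mean $-\Delta$ have total variation distance $\alpha\le\Delta\sqrt{n_0}\le1/100$. Write these laws as $(1-\alpha)\mathcal D+\alpha\mathcal D_+$ and $(1-\alpha)\mathcal D+\alpha\mathcal D_-$.

Mark each arm independently with probability $\alpha$. Generate the first $n_0$ rewards of an unmarked arm from $\mathcal D$, and those of a marked arm from the appropriate $\mathcal D_\pm$. Then the sign of an arm is needed only if the arm is marked or is sampled more than $n_0$ times. The tree gives up if some block has more than $d/40$ marks. By Hoeffding's inequality, this has probability $Le^{-\Omega(d)}\le0.1$.

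While at most $d/20$ signs of block $e$ are needed, the tree draws them uniformly and independently. When one more is needed, it queries $y_e$ and draws the rest of $x_e$ from its conditional law. By Lemma~\ref{lem:code}(b), this simulation is exact. In a queried block, more than $d/40$ arms have each been sampled more than $n_0$ times. So there are at most $40T/(dn_0)$ queries.
\end{proof}

We apply the lemma in the following way. Let $y^0$ and $y^1$ be random strings. Suppose that some answers are called \emph{positive}, and that no positive answer is correct on any encoding of $y^0$. Suppose also that every encoding of $y^1$ has a correct answer, and that all its correct answers are positive.

Consider a $0.1$-correct algorithm, and let $T$ be its largest expected number of samples on an encoding of $y^1$. We may assume that $T$ is finite. Stop the algorithm if it requests more than $10T$ samples. It then outputs a positive answer with probability at least $0.8$ for $y^1$, and at most $0.1$ for $y^0$. By Lemma~\ref{lem:sim},
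\begin{equation}\label{eq:reduction}
\text{some tree with $O(T\Delta^2/d)$ queries distinguishes $y^1$ from $y^0$ with advantage at least $1/2$.}
\end{equation}
By averaging, we may take the tree to be deterministic.

In both constructions below, every $\Alt(j)$ is a nonempty cone, so its closure contains the origin. Hence $\Low(\mu)\ge\Delta^{-2}$ for all $\mu\in\{\pm\Delta\}^n$.

\subsection{Non-Convex Answer Sets}

\begin{proof}[Proof of Theorem~\ref{theo:lb-main}]
\emph{A partition into subcubes.} A string consists of two $t\times t$ binary matrices and $t^2$ cells, indexed by pairs $(r_1,r_2)\in[t]^2$. Each cell has $2t\log_2t$ bits, which name one entry in each row of each matrix. The length is $L=O(t^3\ln t)$.

A string is \emph{positive} if for some address $(r_1,r_2)$ the following hold:
\begin{itemize}
\item row $r_1$ of the first matrix and row $r_2$ of the second consist of ones;
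\item in every other row, the entry named by cell $(r_1,r_2)$ is zero.
\end{itemize}
Such an address is unique. Fixing the address and the content of its cell defines a subcube with $O(t\ln t)$ fixed bits. These $t^{2t+2}$ subcubes partition the positive strings.

For the other strings, consider the following decision tree. It scans each row up to its first zero. If each matrix has exactly one row of ones, it then reads the addressed cell and the entries named there. This tree decides positivity and has at most $(t+1)^{2t}\,t^{2t}\,2^{2t}$ leaves. Its non-positive leaves partition the remaining strings into subcubes. In total we have $M$ subcubes, with $\ln M=\Theta(t\ln t)$.

\emph{The sampling problem.} Let $d=q$ and $n=dL$. A vector $v\in\R^d$ \emph{decodes} to $b\in\{0,1\}$ if
$$\max_{x\in\code_b}\langle x,v\rangle>\max_{x\in\code_{1-b}}\langle x,v\rangle.$$
Each subcube defines an answer set, consisting of the profiles whose blocks all decode and form a string in that subcube. These sets are open, and they cover $\R^n$ outside finitely many hyperplanes. Two disjoint subcubes fix some bit to opposite values, so projection onto that block separates their answer sets. The problem is therefore total, with separation dimension at most $q$.

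\emph{Cheap certificates.} Let $\mu$ encode a positive string. Put $\tau_i=400/(d\Delta^2)$ on the arms of the blocks fixed by its subcube, and $\tau_i=0$ elsewhere. If $\|\nu-\mu\|_\tau<1$, then $\|\nu_e-\Delta x_e\|_2<\Delta\sqrt d/20$ in each of these blocks. For every $x'\in\code_{1-y_e}$,
$$\langle x_e-x',\nu_e\rangle>0.1d\Delta-2\sqrt d\cdot\Delta\sqrt d/20=0.$$
So $\nu$ lies in no other answer set, and $\Low(\mu)=O(\Delta^{-2}t\ln t)$.

\emph{Hard distributions.} In $y^0$, each row has exactly one zero, at an independent uniform position, and all cells are filled with zeros. To obtain $y^1$ from $y^0$, choose a uniform address $(r_1,r_2)$. Write the positions of all the zeros in that cell, and then change the zeros of the two addressed rows to ones. The string $y^1$ is positive and $y^0$ is not.

Run a deterministic tree with $h$ queries on $y^0$. At most $2h/t$ rows receive more than $t/2$ queries. Each of the first $t/2$ queries to a row discovers its zero with conditional probability at most $2/t$. So the expected number of zeros discovered in the matrices is at most $4h/t$.

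The run on $y^1$ is the same unless the tree reads the chosen cell or discovers the zero of a chosen row. The address is independent of $y^0$, so this has probability at most $h/t^2+4h/t^2$. Advantage $1/2$ therefore requires $h\ge t^2/10$.

By~\eqref{eq:reduction}, the algorithm takes $\Omega(qt^2\Delta^{-2})$ samples in expectation on some encoding $\mu$ of $y^1$. The ratio to $\Low(\mu)$ is
$$\Omega\Big(\frac{qt}{\ln t}\Big)=\Omega\Big(\frac{q\ln M}{(\ln\ln M)^2}\Big).\qedhere$$
\end{proof}

\subsection{Several Correct Answers}

\begin{proof}[Proof of Theorem~\ref{theo:lb-multi}]
We use $L=k$ blocks of $d$ arms and one reference arm, numbered $0$. For each block $e$ and each $x\in\code_1$, define
$$P_{e,x}=\big\{\theta:\ \langle x,\theta_e\rangle>0.95d\,\theta_0,\ \text{ and }\langle x-x',\theta_e\rangle>0\text{ for all }x'\in\code_1\setminus\{x\}\big\}.$$
These are the positive answers. There is one more region,
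$$P_\emptyset=\big\{\theta:\ \langle x,\theta_e\rangle<0.95d\,\theta_0\text{ for all $e$ and all }x\in\code_1\big\}.$$
Regions of the same block are disjoint, and $P_\emptyset$ is disjoint from all the others. So the overlap is at most $k$. Since $d\ge C\ln(2k)$, we have $\ln(2Mm)=\Theta(d)$.

Give the reference arm mean $\Delta$. Its rewards can be simulated without queries. Let $y^0$ be the zero string, and let $y^1$ have a single one at a uniform position. By Lemma~\ref{lem:code}(a), the only correct answer on an encoding of $y^0$ is $P_\emptyset$. On an encoding $\mu$ of $y^1$ with its one at $e$, the only correct answer is $P_{e,x_e}$.

For this $\mu$, put $\tau_0=1600/\Delta^2$, put $\tau_i=1600/(d\Delta^2)$ on block $e$, and put $\tau_i=0$ elsewhere. If $\|\nu-\mu\|_\tau<1$, then $|\nu_0-\Delta|<\Delta/40$ and $\|\nu_e-\mu_e\|_2<\Delta\sqrt d/40$. Each inequality defining $P_{e,x_e}$ has slack at least $d\Delta/20$ at $\mu$, and this slack changes by less than $d\Delta/20$ in passing to $\nu$. Hence $\nu\in P_{e,x_e}$, and $\Low(\mu)\le3200\Delta^{-2}$.

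A tree with $h$ queries distinguishes $y^1$ from $y^0$ with advantage at most $h/k$. By~\eqref{eq:reduction}, the algorithm takes $\Omega(kd\Delta^{-2})=\Omega(\Low(\mu)\cdot k\ln(2Mm))$ samples in expectation on some encoding $\mu$ of $y^1$.
\end{proof}

\end{document}
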